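# On the Price of Train–Inference Alignment for Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-aware training fits a masked diffusion model on the masks that its own decoder visits. At one token per step, these masks are built with $L$ denoiser passes per sequence of length $L$, so a fixed budget covers few sequences and the model overfits. We study how many passes alignment requires. Our main result is that a randomized confidence policy with selection odds at most $\kappa$ can be teacher-forced *exactly* in $O(\sqrt{\kappa L})$ passes, provided that revealing ground-truth tokens does not lower confidence. The denoiser is otherwise arbitrary, and the bound is optimal. We also show that *i)* for deterministic top-$u$ selection, no procedure beats step-by-step simulation, even for one approximate mask; *ii)* without monotone confidence, $N$ passes leave $\Theta(L/N)$ nats of misalignment in the worst case, a rate that coarse progressive unmasking attains; and *iii)* single masks can be far cheaper than trajectories: under a weak confidence bias, $\widetilde O(\sqrt L)$ passes align them in total variation for the exact denoiser of every distribution.

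## 1 Introduction

A masked diffusion model (MDM) decodes by repeatedly filling the masked positions at which its denoiser is most confident. Standard training uses random masks, which this decoder rarely meets. Progressive unmasking (PU; Kim et al., 2026) removes the mismatch by running the decoder's policy on each training sequence and writing ground-truth tokens at the chosen positions. PUMBA (Madeira et al., 2026) adds a hidden state, called the carry, that is passed between steps and trained by backpropagation through time.

Madeira et al. find that the exact version of this idea fails. A decoder that reveals $u$ tokens per step keeps each training sequence for $L/u$ passes. At $u=2$, their short runs see 3.6k distinct sequences where random masking sees 768k, and they name the resulting failure *local overfitting*. They therefore train with much coarser steps than they decode with. Their guarantee then no longer covers the evaluated decoder, and they leave open whether closer alignment can be sustained.

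We ask whether this cost is necessary. Training knows the clean sequence, so it can evaluate the denoiser at states that the decoder has not yet reached. We show that this lookahead gives a quadratic saving under two conditions (Section 3), and that neither condition can be dropped (Section 4). We then give guarantees for the masks produced by coarse training (Section 5).

| Policy | Denoiser | What is aligned | Passes per sequence |
|---|---|---|---|
| Soft, odds $\kappa\ge2$ | Monotone | Trajectory, exactly | $\Theta(\min\{L,\sqrt{\kappa L}\})$ |
| Top-$u$ | Monotone, or exact | One mask, approximately | $\Theta(L/u)$ |
| Soft, fixed $\beta$ | Exact | Trajectory, up to $D$ nats, $1\ll D\le L/\log L$ | $\Theta(L/D)$ |
| Soft, $\beta\le c/\log L$ | Exact | One mask, in total variation | $\widetilde O(\sqrt L)$ |

## 2 Background

**Notation.** Let $\mathcal V$ be the vocabulary without the mask token, $p^\star$ the data distribution on $\mathcal V^L$, and $x$ a clean sequence. For $A\subseteq[L]$, let $x^A$ be $x$ with the positions outside $A$ masked. A *pass* on $x^A$ returns the denoiser's prediction $f^i(\cdot\mid x^A)$ for every $i\notin A$. The confidence of position $i$ is $c_i(A)=\max_a f^i(a\mid x^A)$. The denoiser is *exact* if its predictions are the conditional marginals of $p^\star$.

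**Unmasking policies.** The *top-$u$* policy reveals the $u$ most confident masked positions. The *soft* policy with inverse temperature $\beta>0$ reveals one masked position, chosen with probability proportional to its weight
$$
\lambda_i(A)=\exp\bigl(\beta(c_i(A)-1/|\mathcal V|)\bigr)\in[1,\kappa],\qquad \kappa=e^{\beta(1-1/|\mathcal V|)} .
$$
This is top-1 selection after adding Gumbel noise to the confidences, a kind of randomization that goes back to MaskGIT (Chang et al., 2022).

**Teacher forcing.** Running the soft policy with the tokens of $x$ gives a random order $\sigma$ of the positions, whose law we denote by $P_x$. We often use continuous time, where each masked position $i$ is revealed at rate $\lambda_i$. We write $X_t$ for the set revealed by time $t$. The order of the reveals again has law $P_x$.

**Builders.** A *builder* is a randomized algorithm that receives $x$, makes passes on sets $A$ of its choice, and outputs an order or a mask. It may be adaptive and use unlimited computation, but it sees the denoiser only through passes. Step-by-step PU is a builder with $L$ passes for the soft policy and $L/u$ passes for top-$u$.

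## 3 Exact Alignment in $\sqrt L$ Passes

### 3.1 Looking Ahead with the Ground Truth

**Definition (Monotone confidence).** The denoiser is *$\delta$-monotone* on $x$ if $\lambda_i(A)\le\lambda_i(B)+\delta$ whenever $A\subseteq B$ and $i\notin B$. It is *monotone* if this holds with $\delta=0$.

The condition does not require the denoiser to be accurate, local, smooth, or consistent with any joint distribution. It holds with $\delta=0$ for the exact denoiser of a linear code. It also holds for a denoiser with two confidence levels that is confident when a token follows from the visible ones by a fixed set of deduction rules, as in Sudoku or unit propagation.

**The algorithm.** We draft a coarse step using the current weights and evaluate the denoiser at its end. By monotonicity, the two evaluations bracket the weights at all intermediate states. Only the random events that fall inside the bracket need a further pass.

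> **Algorithm 1.** Start from $A=\emptyset$ and proceed in *stages*. A stage that starts with $n$ masked positions sets $h=(\kappa n)^{-1/2}$. It repeats the following *round*, with fresh randomness, until at most $n/2$ positions are masked.
>
> 1. Make a pass on $x^A$. Set $a_i=\max\{1,\lambda_i(A)-\delta\}$ for $i\notin A$.
> 2. Draw independent exponential times $\xi_i$ of rate $a_i$. Let $B_t=\{i:\xi_i\le t\}$ and $B=B_h$.
> 3. Make a pass on $x^{A\cup B}$. Set $U_i=\min\{\kappa,\lambda_i(A\cup B)+\delta\}$ for $i\notin A\cup B$, and $U_i=\kappa$ for $i\in B$.
> 4. For each $i\notin A$, draw a unit-intensity Poisson process on $[0,h]\times(a_i,U_i]$. Visit the points $(i,t,y)$ with $i\notin B_t$ in increasing order of $t$. *Check* each by a pass on $x^{A\cup B_t}$, and stop at the first with $y\le\lambda_i(A\cup B_t)$.
> 5. If the search stopped at $(i,t,y)$, reveal $B_t$ in the order of $\xi$ and then reveal $i$. Otherwise, reveal $B$ in the order of $\xi$.

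**Theorem 1 (Exact alignment).** *If the denoiser is $\delta$-monotone on $x$, the order produced by Algorithm 1 has law exactly $P_x$. The expected number of passes is at most $45\sqrt{\kappa L}+36\,\delta L$.*

A monotone weight can rise by at most $\kappa$ over the whole trajectory, so the brackets are narrow on average. A stage needs about $1/h$ rounds and $h\kappa n$ checks, and our choice of $h$ balances the two. All proofs are in the appendix.

**Training on the result.** Let $A_k=\{\sigma_1,\dots,\sigma_k\}$. The teacher-forced loss on revealed positions is
$$
\mathcal L=\mathbb E_{x\sim p^\star,\ \sigma\sim P_x}\sum_{k=1}^L-\log f^{\sigma_k}\bigl(x^{\sigma_k}\mid x^{A_{k-1}}\bigr).
$$
The pair $(x,\sigma)$ has probability $p^\star(x)P_x(\sigma)$ under teacher forcing and $P_x(\sigma)\prod_k f^{\sigma_k}(x^{\sigma_k}\mid x^{A_{k-1}})$ under the decoder. The KL divergence between these laws is $\mathcal L-H(p^\star)$. By data processing, the decoder's output law $p_f$ satisfies
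$$
\mathrm{KL}(p^\star\Vert p_f)\le\mathcal L-H(p^\star).
$$
This is a planner-aware bound in the sense of Peng et al. (2026).

After Algorithm 1, one pass at a uniformly drawn step gives an unbiased estimate of $\mathcal L$. With a monotone denoiser, a budget of $T$ passes therefore trains the one-token-per-step decoder on $\Omega(T/\sqrt{\kappa L})$ distinct sequences, against $T/L$ for step-by-step PU. The training steps must be drawn afresh, because the states queried inside the algorithm depend on tokens that are still hidden.

### 3.2 The Square Root Is Optimal

**Theorem 2 (Optimality).** *There is an absolute constant $c>0$ such that the following holds for all $\kappa\ge2$ and all large $L$. If a builder's order is within total variation $1/10$ of $P_x$ for every monotone denoiser, then on one of them it makes at least $c\min\{L,\sqrt{\kappa L}\}$ passes in expectation.*

For $\kappa=L^\alpha$ with $0<\alpha\le1$, exact alignment thus costs $\Theta(L^{(1+\alpha)/2})$ passes. The saving disappears once a single confident position can outweigh all the others together.

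## 4 Where No Shortcut Exists

### 4.1 Deterministic Selection

Two independent uniform sets of size $k$ share $k^2/L$ positions on average. Under top-$u$ selection, each pass can improve on this by only $O(u)$ positions in the worst case.

**Theorem 3 (Top-$u$ selection).** *Let $L$ be large and let $k\le L/4$ be a multiple of $u$. Let $A^\star$ be the set revealed by $k/u$ teacher-forced top-$u$ steps. Suppose that a builder makes at most $N$ passes in expectation on every input and outputs a set $\hat A$ of size $k$. Then*
$$
\mathbb E\,|\hat A\cap A^\star|\le k^2/L+(u+6)N+1
$$
*holds (a) for some monotone denoiser, and (b) for the exact denoiser of some $p^\star$ with $|\mathcal V|\le4L$, where $x\sim p^\star$.*

For $k\approx L/4$, beating random masks by a constant fraction of the positions takes $\Omega(L/u)$ passes. Hence no general-purpose builder can prevent the loss of distinct sequences that Madeira et al. observe under this policy. Part (a) also applies to threshold decoding (Wu et al., 2025), which follows the same trajectory on our instance.

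### 4.2 Confidence That Rises and Falls

For an exact denoiser, confidence increases on average but not along every trajectory. If a builder's order has law $Q_x$, we define its *misalignment* with the soft policy as
$$
\mathcal D=\mathbb E_{x\sim p^\star}\,\mathrm{KL}(P_x\Vert Q_x).
$$

The natural baseline is *coarse PU*. After each pass, it draws several positions without replacement, using the weights from that pass. We taper its step size: while the number of masked positions falls from $\lfloor L2^{-r}\rfloor$ to $\lfloor L2^{-r-1}\rfloor$, it draws up to $u_r=\lceil u2^{-r/2}\rceil$ positions per pass.

**Theorem 4 (Passes against misalignment).** *Let the denoiser be exact and let $b=\min\{\beta,1\}$.*

1. *For every $p^\star$ and $u\ge1$, coarse PU makes at most $4L/u+\log_2L+1$ passes and has $\mathcal D\le4\beta^2e^{2\beta}u$.*
2. *There is an absolute constant $c>0$ such that, if $1\le N\le cb^3L$, every builder with at most $N$ passes has $\mathcal D\ge cb^3L/N$ for some $p^\star$ with $|\mathcal V|\le2L$.*

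At fixed $\beta$, training with $u$ tokens per step is therefore misaligned by $O(u)$ nats, whatever the length and the vocabulary. No use of lookahead improves this trade-off by more than a constant factor. The obstacle is a brief rise in confidence that leaves no trace at earlier or later states.

## 5 What a Looser Alignment Achieves

A model without a carry sees only the current mask, and its loss can be written as
$$
\mathcal L=\int_0^\infty\mathbb E\sum_{i\notin X_t}\lambda_i(X_t)\bigl(-\log f^i(x^i\mid x^{X_t})\bigr)\,dt .
$$
For such a model, only the law of each $X_t$ matters. We compare it with the *coarse process* on a time mesh. This process makes one pass at the start of each cell and holds the rates fixed within the cell. It uses no lookahead and no correction.

**Proposition 5 (Bounded lag).** *For a monotone denoiser, the coarse process $Y$ with cells of length $h$ can be coupled with $X$ so that $X_{t-(\kappa-1)h}\subseteq Y_t\subseteq X_t$ for all $t$.*

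The fraction of positions on which the two masks differ, integrated over time, is thus at most $(\kappa-1)h$ for every $L$. This agrees with the reduction in mask discrepancy that Madeira et al. measure for coarse training.The next result drops monotonicity and aligns the entire law of the mask.

**Theorem 6 (Masks for every distribution).** *There is an absolute constant $c>0$ with the following property. Let $L\ge2$, $0<\varepsilon<1/2$, $0<t\le L$ and $\beta\le c/\log(L/\varepsilon)$. There is an explicit mesh with*
$$
O\bigl((1+\sqrt{Lt}/\varepsilon)\log(L/\varepsilon)\bigr)
$$
*cells such that, for the exact denoiser of every $p^\star$ and $x\sim p^\star$, the final set $\hat Y$ of the coarse process satisfies $\mathrm{TV}\bigl((x,\hat Y),(x,X_t)\bigr)\le\varepsilon$.*

All positions are revealed by time $2\log L$ with probability at least $1-1/L$, so this is $\widetilde O(\sqrt L/\varepsilon)$ passes. At $\beta\asymp1/\log L$, Theorem 4 shows that bounded misalignment of the *trajectory* takes $\Omega(L/\log^3L)$ passes. The two notions of alignment can thus differ almost quadratically in cost. This matters when combining PU with a carry, since a carry can remember the order of the reveals.

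## 6 Related Work

**Train–inference alignment.** Kim et al. (2026) introduce PU and prove that its teacher-forced chain matches idealized inference. Rozonoyer et al. (2026) and Madeira et al. (2026) train a carry along such chains. Zhou et al. (2026) also shorten their training trajectories to avoid spending many updates on one example. Turok et al. (2026) compute exact likelihoods for deterministic policies by following the decoder's steps. To our knowledge, earlier work has neither an exact construction of fine trajectories in sublinearly many passes nor a lower bound against arbitrary builders.

**The cost of sampling.** Anari et al. (2024, 2025) sample from any distribution in sublinearly many parallel rounds, reaching $\widetilde O(\sqrt L)$ rounds with at least linearly many queries in total. Kawata et al. (2026) obtain a sublinear total for hidden forests. Chen and Wang (2026) prove a nearly linear query lower bound for approximate denoisers. We count total passes, since these determine how many sequences a training budget covers, and we sample an order for a known sequence.

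**Techniques.** Algorithm 1 combines thinning (Lewis and Shedler, 1979) with brackets on the rates, as in rejection-based stochastic simulation (Thanh et al., 2014). What we add is the bracket obtained from one teacher-forced lookahead and its tight analysis. Theorem 4(1) uses the telescoping argument behind pinning lemmas (see Anari et al., 2024). Reed–Solomon codes of hidden dimension appear in the lower bounds of Chen, Cong and Li (2025). Theorem 3 is a hidden-chain argument in the tradition of Karp et al. (1988). Theorem 6 adapts coupling by change of measure (Arnaudon et al., 2006) to a delayed control on shared exponential clocks.

## 7 Conclusion

The cost of alignment depends on the decoder. Deterministic selection requires a number of passes proportional to its number of steps. Soft selection with monotone confidence can be aligned exactly in $\Theta(\sqrt{\kappa L})$ passes for $2\le\kappa\le L$. For general exact denoisers, coarse PU has the optimal trade-off for trajectories, and its masks can be aligned long before its trajectories are.

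**Limitations and Future Work.** We run no experiments, do not optimize constants, and have not measured how close trained networks are to monotone. The proof of Theorem 1 applies to any weights in $[1,\kappa]$, so a planner head that is monotone by construction would satisfy it. Our upper bounds assume that the policy does not read a carry, and our lower bounds treat the denoiser as a black box. Theorem 6 needs an exact denoiser and a weak confidence bias. We do not know whether polynomially fewer than $L$ passes can align single masks for every distribution at constant $\beta$.

---

## Appendix A: Proof of Theorem 1

**Exactness.** Fix a round that starts from $A$. By $\delta$-monotonicity,
$$
a_i\le\lambda_i(A\cup B_t)\le U_i\qquad\text{for } t\le h \text{ and } i\notin A\cup B_t. \tag{A.1}
$$
Realize the points of step 4 as the restrictions of unit Poisson processes $\Pi_i$ on $[0,h]\times(a_i,\kappa]$, independent of $\xi$. Call a point $(i,t,y)$ *accepted* if $i\notin B_t$ and $y\le\lambda_i(A\cup B_t)$. By (A.1), no point above $U_i$ is accepted. The algorithm therefore finds the first accepted point of the full processes.

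Let $\Delta$ be the time of that point, or $h$ if there is none. It is a stopping time for the filtration $\mathcal F_t$ generated by $(B_r)_{r\le t}$ and the points of $\Pi$ up to time $t$. Before $\Delta$, the revealed set is $A\cup B_t$. A masked position $i$ is revealed at rate $a_i$ through $\xi_i$ and at rate $\lambda_i(A\cup B_t)-a_i$ through $\Pi_i$. These add up to the decoder's rate.

The round thus follows the law of $X$ up to and including time $\Delta$. The next round uses fresh randomness, so by the strong Markov property the concatenated rounds have the law of $X$. We use $X$ for this concatenation below.

**A potential.** Fix a stage and condition on its start. Let $I$ be its $n$ initially masked positions. Define
$$
\phi_i(S)=\begin{cases}\kappa,& i\in S,\\ \min\{\lambda_i(S'):S'\supseteq S,\ i\notin S'\},& i\notin S,\end{cases}
\qquad \Phi(S)=\sum_{i\in I}\phi_i(S).
$$
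The function $\Phi$ is nondecreasing under inclusion and takes values in $[n,\kappa n]$. For $i\notin S$, we have $\phi_i(S)\le\lambda_i(S)\le\phi_i(S)+\delta$. Hence $a_i\ge\phi_i(A)-\delta$ and $U_i\le\phi_i(A\cup B)+2\delta$, which gives
$$
W:=\sum_{i\notin A}(U_i-a_i)\le\Phi(A\cup B)-\Phi(A)+3\delta n. \tag{A.2}
$$

**Checks in one round.** Given $\xi$, the points of step 4 arrive at rate $W$, and $\Delta$ is a bounded stopping time for $\Pi$. By optional stopping, the expected number of checks is at most $\mathbb E[W\Delta]$.

Measure time from the start of the stage. Let the round begin at time $s$, and set $F(t)=\Phi(X_t)$. Given $\mathcal F_\Delta$, each position $i\notin A\cup B_\Delta$ belongs to $B$ independently, with probability at most $1-e^{-a_ih}$. Meanwhile, $X_{s+\Delta}\supseteq A\cup B_\Delta$, and from then on $X$ reveals each masked $i$ at rate at least $a_i$. So, given $\mathcal F_\Delta$, the set $X_{s+\Delta+h}$ stochastically dominates $A\cup B$. Since $\Delta$ is $\mathcal F_\Delta$-measurable, (A.2) yields
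$$
\mathbb E[W\Delta]\le\mathbb E\bigl[\Delta\,(F(s+\Delta+h)-F(s))\bigr]+3\delta n\,\mathbb E\Delta .
$$

**Summing over a stage.** The rounds occupy disjoint time intervals of length at most $h$, and $F$ is nondecreasing. Therefore
$$
\sum_{\text{rounds}}\Delta\,(F(s+\Delta+h)-F(s))\le\int_0^\infty\bigl[F(t+2h)-F((t-h)^+)\bigr]dt\le3h\kappa n .
$$
The last step holds because each increment of $F$ is counted for a set of times of length at most $3h$.

All rates are at least 1, so the expected time until at most $n/2$ positions remain is at most $\sum_{n/2<k\le n}1/k\le1$. The expected duration of the stage is then at most $1+h\le2$. Its expected number of checks is
$$
C\le3h\kappa n+6\delta n .
$$
A round either lasts time $h$ or ends with a check, so the expected number of rounds is at most $2/h+C$. Each round makes two passes besides its checks. The expected cost of the stage is at most
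$$
4/h+3C\le13\sqrt{\kappa n}+18\delta n .
$$
Stage $r$ has $n\le L2^{-r}$, and summing over $r\ge0$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

**Construction.** Every weight in $[1,\kappa]$ is attainable, so we may replace $\kappa$ by $\min\{\kappa,L\}$. Set
$$
g=\lceil\sqrt{L/\kappa}\,\rceil,\qquad w=40g,\qquad M=\lfloor L/(80w)\rfloor=\Theta(\sqrt{\kappa L}).
$$
Then $L\le\kappa g^2\le4L$ and $\kappa g\le2L$. Fix disjoint groups $G_1,\dots,G_M$ of $g$ positions, and draw independent uniform bits $b_1,\dots,b_M$.

A position of $G_m$ has weight $\kappa$ if $|A|\ge(m-b_m)w$, and weight 1 otherwise. All other positions have weight 1. The predictions are fixed functions of the weights. This denoiser is monotone.

*Window $m$* consists of the steps taken from states with $(m-1)w\le|A|<mw$. A pass depends on $b_m$ only if $|A|$ lies in this range. Let $Y_m$ indicate that some member of $G_m$ is revealed in window $m$, and let
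$$
S=\sum_m(2b_m-1)Y_m .
$$

**Most windows are good.** Call window $m$ *depleted* if fewer than $g/2$ members of $G_m$ are masked at its start. Call it *congested* if more than $L/\kappa+w$ members of earlier groups are masked at its start. Otherwise, call it *good*.

All windows lie within the first $L/80$ steps, during which the total weight is at least $L/2$. A member of $G_m$ is therefore revealed before window $m$ with probability at most $1/40$. By Markov's inequality, each window is depleted with probability at most $1/20$.

Throughout a congested window, the positions of weight $\kappa$ have total weight at least $L$. Each step then reveals a group member with probability at least $1/2$. There are only $Mg$ group members, so the expected number of congested windows is at most $2Mg/w=M/20$.

By Markov's inequality again, at least $M/2$ windows are good with probability at least $4/5$.

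**The decoder makes $S$ large.** Condition on the history before window $m$, which is independent of $b_m$. Suppose that $g'$ members of $G_m$ are masked. Then
$$
\Pr(Y_m=0\mid b_m=b)=\mathbb E\prod_{k=1}^w\frac{Z_k}{Z_k+\kappa^bg'} .
$$
Here $Z_k$ is the total masked weight outside $G_m$ before step $k$ of the policy restricted to positions outside $G_m$. The law of $(Z_k)$ does not depend on $b$.

Since $Z_k\ge L/2$, the product for $b=0$ is at least $e^{-2wg/L}\ge e^{-160}$. The product for $b=1$ is never larger. In a good window, $Z_k+\kappa g'\le2L+\kappa w+\kappa g\le84L$, so the ratio of the second product to the first is at most
$$
\exp\Bigl(-\frac{w(\kappa-1)g'}{84L}\Bigr)\le e^{-1/9}.
$$
The $m$-th term of $S$ thus has a nonnegative conditional mean, which in a good window is at least an absolute constant $\gamma>0$. The sum of the centered terms is a martingale with variance at most $M$. Chebyshev's inequality gives
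$$
\Pr(S\ge\gamma M/4)\ge4/5-o(1).
$$

**A cheap builder does not.** Suppose that the builder makes at most $\gamma M/80$ passes in expectation on each instance. With probability at least $9/10$, it makes at most $\gamma M/8$ passes and so sees at most that many bits. Given its view, the unseen bits are independent and uniform. Their contribution to $S$ has mean zero and variance at most $M$. Hence $\Pr(S\ge\gamma M/4)\le1/10+o(1)$.

For some choice of the bits, the total variation distance is therefore at least $7/10-o(1)$. ∎

## Appendix C: Proof of Theorem 3

**A hidden chain.** Draw a uniform sequence $\pi_1,\dots,\pi_k$ of distinct positions. Cut it into consecutive blocks $S_1,S_2,\dots$ of size $u$, and let $T_j=S_1\cup\dots\cup S_j$. In both constructions, the decoder reveals $S_j$ at step $j$, so $A^\star=T_{k/u}$.

We give the builder extra information. After a pass with $|A|\le L/2$, we expose further elements of $\pi$, in order, until two newly exposed elements lie outside $A$. We then complete the current block. We stop early if $\pi$ is exhausted. A pass with $|A|>L/2$ exposes nothing.

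Each new element lies in $A$ with conditional probability at most $(L/2)/(3L/4)=2/3$. A pass therefore exposes at most $6+u$ elements in expectation.

Suppose that every answer is determined by the exposed elements. If $e$ elements are exposed in total, the others remain uniform among the $L-e$ unexposed positions. Thus
$$
\mathbb E|\hat A\cap A^\star|\le\mathbb E\Bigl[e+\frac{k(k-e)}{L-e}\Bigr]\le(u+6)N+\frac{k^2}{L}. \tag{C.1}
$$
It remains to construct denoisers with this property. A bound on average over $\pi$ then holds for some $\pi$.

**Part (a).** Give position $i$ high confidence if $|A|>L/2$, or if $i\in S_j$ and $T_{j-1}\subseteq A$. Give it low confidence otherwise. This denoiser is monotone. At $A=T_{j-1}$, the confident masked positions are exactly $S_j$.

For $|A|\le L/2$, the answer depends only on the blocks up to the first one that is not contained in $A$, and these are exposed. For larger $A$, the answer is constant. So (C.1) applies.

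**Part (b).** Take a prime $q\in[L,2L]$. Let $\mathrm{RS}_d$ be the Reed–Solomon code of evaluations of polynomials of degree less than $d$ at distinct points of $\mathbb F_q$. Any $d$ coordinates of a uniform codeword are uniform and determine the codeword. Set $d=\lfloor L/3\rfloor\ge k$.

A token is a pair $(s_i,z_i)\in\{\pm1\}\times\mathbb F_q$. Let $\mathcal R$ consist of the $k$ sets $T_{j-1}\cup\{i\}$ with $i\in S_j$, and define the probability distribution
$$
\nu(s)=2^{-L}\Bigl(1+\frac1L\sum_{R\in\mathcal R}\prod_{i\in R}s_i\Bigr).
$$
With probability $1-1/L$, the sequence $x$ is uniform. Otherwise, $s\sim\nu$ and $z$ is an independent uniform codeword.

The prediction at $i$ given $x^A$ depends on $\pi$ only through the sets $R\subseteq A\cup\{i\}$. At $A=T_{j-1}$, the component $z_i$ is uniform and independent of $s_i$. Exactly one $R$ satisfies $R\setminus A=\{i\}$ if $i\in S_j$, and none does otherwise. The sign $s_i$ is therefore biased exactly when $i\in S_j$, and top-$u$ selects $S_j$.

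A uniform $z$ agrees with some codeword in more than $L/2$ coordinates with probability at most $2^Lq^{d-L/2}\le1/L$. So, except with probability $2/L$, the sequence comes from the uniform component and has no such agreement. In that case $x$ is independent of $\pi$, and every pass with $|A|>L/2$ returns uniform predictions.

A pass with $|A|\le L/2$ involves only sets with $|R\setminus A|\le1$. These are exposed, because every set from a later block contains two exposed elements outside $A$. So (C.1) applies, and the exceptional event adds at most $2k/L\le1$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Coarse progressive unmasking

Let $f_k^i$ be the prediction at $i$ after $k$ steps of the decoder, taken to be a point mass once $i$ is revealed. The policy uses only visible tokens and independent randomness. Hence $f_k^i$ is the conditional law of $x^i$ given the history, and it is a martingale in $k$.

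Let $n_r=\lfloor L2^{-r}\rfloor$. Consider the stage that starts with a set $I$ of $n_r$ masked positions and ends with $n_{r+1}$. At step $k$, let $k'$ be the step of the last coarse pass. Let $p$ and $p'$ be the selection laws under the current and the stored weights.

Then $p'_i\propto p_ie^{d_i}$, where $|d_i|\le\beta$ and $|d_i|\le\beta\|f_k^i-f_{k'}^i\|_2$. More than $n_r/2$ positions are masked, so $p_i\le2e^\beta/n_r$. It follows that
$$
\mathrm{KL}(p\Vert p')=\log\mathbb E_pe^{d}-\mathbb E_pd\le\frac{e^\beta}{2}\,\mathbb E_pd^2\le\frac{\beta^2e^{2\beta}}{n_r}\sum_{i\in I}\|f_k^i-f_{k'}^i\|_2^2 .
$$
Given the start of the stage, the martingale increments of $f^i$ are orthogonal, and their expected squared norms sum to at most 1. Each increment contributes to at most $u_r-1$ steps. The stage thus adds at most $\beta^2e^{2\beta}(u_r-1)$ to $\mathcal D$.

The chain rule and $\sum_r(u_r-1)\le4u$ give the bound on $\mathcal D$. The number of passes is at most $\sum_{r\le\log_2L}(n_r/u_r+1)\le4L/u+\log_2L+1$. ∎

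### D.2 The lower bound

**Construction.** Set
$$
\gamma=b/768,\qquad K=\lceil64N/\gamma\rceil,\qquad g=4K,\qquad M=\lfloor L/(2g)\rfloor .
$$
Let $\mathcal V=\mathbb F_q$ for a prime $q\in[L,2L]$. By taking $c$ small, we may assume that $1/q\le b/384$ and that $\gamma^2M\asymp b^3L/N$ exceeds any given absolute constant.

Fix disjoint sets $G_1,R_1,\dots,G_M,R_M$ of size $g$. For each $m$, draw $k_m$ uniformly from $\{1,\dots,K\}$ and $z_m$ uniformly from $\mathbb F_q^{G_m}$. Under $p^\star$, the groups $G_m$ are independent. With probability $1/2$, group $G_m$ is *plain*, meaning uniform. Otherwise it is uniform on $z_m+\mathrm{RS}_{k_m}$. All other tokens are independent and uniform. For the analysis, we also draw an independent copy $(k'_m,z'_m)$ of $(k_m,z_m)$.

Suppose that $j$ tokens of $G_m$ are visible. The exact predictions in $G_m$ are as follows.

- If $j<k_m$, they are uniform.
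- If $j=k_m$, they have confidence $1/2+1/(2q)$, and hence weight $\omega\ge1+b/4$.
- If $j>k_m$ and the visible tokens are inconsistent with $z_m+\mathrm{RS}_{k_m}$, they are uniform.

Let $Y_m(j)$ indicate that the first position of $G_m\cup R_m$ revealed after the $j$-th reveal in $G_m$ belongs to $G_m$. Define
$$
S=\sum_{m:\ G_m\text{ plain}}\bigl(Y_m(k_m)-Y_m(k'_m)\bigr).
$$

**The decoder makes $S$ large.** In continuous time, the pairs $(G_m,R_m)$ evolve independently, so the $M$ contributions to $S$ are independent. Fix a plain group and drop the index $m$.

Let $\rho_j$ be the number of masked positions of $R$ at the $j$-th reveal in $G$, when all weights equal 1. Define
$$
p_w(j)=\mathbb E\,\frac{w(g-j)}{w(g-j)+\rho_j}.
$$
For $j\le K$, we have $\mathbb E[g-\rho_j]=jg/(g+1)\le g/4$, so $\rho_j\ge g/2$ with probability at least $1/2$. On this event, raising $w$ from 1 to $1+b/4$ increases the fraction by at least $b/48$. Hence $p_\omega(j)-p_1(j)\ge b/96$.

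Given $k$ and $k'$, the mean of $Y(k)$ is $p_\omega(k)$. If $k'<k$, the mean of $Y(k')$ is $p_1(k')$.

If $k'>k$, the $(k+1)$-th revealed token contradicts the code, except with probability $1/q$. The weights then return to 1. The faster step has only made the $k'$-th reveal earlier, which leaves more of $R$ masked. So the mean of $Y(k')$ is at most $p_1(k')+1/q$.

Averaging over $k$ and $k'$ gives
$$
\mathbb E[Y(k)-Y(k')]\ge\Bigl(1-\frac1K\Bigr)\frac b{96}-\frac1q\ge\frac b{384}.
$$
A group is plain with probability $1/2$, so $\mathbb ES\ge\gamma M$. By Hoeffding's inequality,
$$
\Pr(S\ge\gamma M/2)\ge1-e^{-\gamma^2M/8}\ge1/2 .
$$

**A builder does not.** Tell the builder which groups are plain, and give it the parameters of all other groups. In a plain group, $x$ is independent of both candidates $(k_m,z_m)$ and $(k'_m,z'_m)$.

Say that a pass *hits* a candidate $(k,z)$ if it shows exactly $k$ tokens of the group, or more than $k$ tokens that are consistent with $z+\mathrm{RS}_k$. A plain group is *touched* once either candidate is hit, and we then disclose its parameters. Untouched groups return only uniform predictions.

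Given the builder's view, the parameters of different groups remain independent, because each group's answers depend only on its own parameters. For an untouched group, the only constraint is that neither candidate has been hit. This constraint is symmetric in the two candidates.

A fixed pass hits one of the candidates with prior probability at most $2(1/K+1/q)\le4/K$. Since $4N/K\le1/2$, the conditional probability is at most $8/K$. The number of touched groups is therefore dominated by a binomial variable with parameters $M$ and $8N/K\le\gamma/8$.

Given the final view, the untouched groups contribute independent symmetric terms in $[-1,1]$ to $S$. Two applications of Hoeffding's inequality give
$$
\Pr(S\ge\gamma M/2)\le2e^{-\gamma^2M/32}.
$$

**Conclusion.** The average of $\mathcal D$ over the parameters is the KL divergence between the two joint laws of the parameters, the group labels, $x$ and $\sigma$. By data processing for the event $\{S\ge\gamma M/2\}$, it is at least
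$$
\tfrac12\bigl(\gamma^2M/32-\log2\bigr)-\log2=\Omega(b^3L/N).
$$
Some choice of the parameters attains this bound. ∎

## Appendix E: Theory for Coarse Masks

**Setting.** We couple processes through shared clocks. Let $E_1,\dots,E_L$ be independent exponential variables of mean 1, independent of $x$. A process reveals position $i$ when its cumulative rate $\Lambda_i$ reaches $E_i$. We write $\Lambda^X_i$ and $\Lambda^Y_i$ for the cumulative rates of processes $X$ and $Y$.

### E.1 Proof of Proposition 5

As long as $Y\subseteq X$, a position masked in $X$ has no larger a rate in $Y$ than in $X$, so $Y$ cannot reveal it first. Induction over the reveal times gives $Y_t\subseteq X_t$.

Let $D=(\kappa-1)h$. Suppose that $X$ reveals $i$ at time $s$, and that all its earlier reveals occur in $Y$ with delay at most $D$. Assume for contradiction that $i\notin Y_{s+D}$.

If $s<h$, then $\Lambda^Y_i(s+D)\ge s+D\ge\kappa s\ge E_i$. If $s\ge h$, then for $0\le r\le s-h$, the state that determines the rates of $Y$ at time $r+D+h$ contains $X_r$. By monotonicity,
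$$
\Lambda_i^Y(s+D)\ge(D+h)+\Lambda_i^X(s-h)\ge\kappa h+E_i-\kappa h=E_i .
$$
Both cases contradict $i\notin Y_{s+D}$. ∎

### E.2 Proof of Theorem 6

We add a small correction to the rates of the coarse process. The correction makes it end at the same set as $X$ with high probability, while barely changing its law. It is used only in the proof.

**The mesh.** Set
$$
n=\max\{8,\lceil3\sqrt{Lt}/\varepsilon\rceil\},\qquad R=\lceil\log_2(18L^2/\varepsilon)\rceil,\qquad t_r=t(1-2^{-r}).
$$
For $0\le r<R$, *stage* $r$ is the interval $[t_r,t_{r+1}]$, divided into $n$ cells of length $h_r=t2^{-r-1}/n$. The output $\hat Y$ is the set revealed at time $t_R$. There are $nR$ cells, as claimed.

Let $\ell=\log(90LR/\varepsilon)=O(\log(L/\varepsilon))$. We choose $c$ so that $\beta\le1/(200\ell)$.

At a revealed position, take the prediction to be the point mass on its token. Rates are then defined for all positions, by $\lambda_i=\Psi(f^i)$ with
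$$
\Psi(p)=\exp\bigl(\beta(\max_ap_a-1/|\mathcal V|)\bigr).
$$
The function $\Psi$ is convex, is $3\beta$-Lipschitz in Euclidean norm, and takes values in $[1,1+2\beta]$.

**The corrected process.** Let $Y$ use the same clocks as $X$, with rates $\lambda_i(Y_{\lfloor s\rfloor})+v_i(s)$, where $\lfloor s\rfloor$ is the start of the current cell. Write $d_i=\Lambda^X_i-\Lambda^Y_i$.

In the first half of each stage, $v=0$. At the midpoint of stage $r$, the history of $Y$ determines the clocks and the tokens of its revealed positions. We rerun $X$ up to time $t_r$ with these clocks and with all other clocks set to infinity. This gives an estimate $\hat d_i$ of $d_i(t_r)$, which we clip to $[-h_r,h_r]$. In the second half of the stage, we set $v_i=2\hat d_i/(nh_r)$.

Thus $|v_i|\le2/n$, and $v$ depends only on the past of $Y$ and the tokens it has revealed. All rates of $X$ and $Y$ are at least $1/2$. For every $h>0$, it follows that
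$$
\|d(s)\|_\infty\le2h\quad\Longrightarrow\quad X_s\subseteq Y_{s+4h}\ \text{ and }\ Y_s\subseteq X_{s+4h}. \tag{E.1}
$$
Since $n\ge8$, the bound $\|d(t_r)\|_\infty\le h_r$ implies that $Y$ contains $X_{t_r}$ by the midpoint of stage $r$. In that case $\hat d=d(t_r)$.

**The correction barely changes the law.** Given $x$, the process $Y$ has the predictable intensities $\lambda_i+v_i$ in its own filtration. Let $Y^0$ be the uncorrected coarse process. The likelihood formula for counting processes gives
$$
\mathrm{KL}(Y\Vert Y^0)=\mathbb E\int_0^{t_R}\sum_{i\notin Y_s}\Bigl[(\lambda_i+v_i)\log\frac{\lambda_i+v_i}{\lambda_i}-v_i\Bigr]ds
\le\mathbb E\int_0^{t_R}\sum_iv_i^2\,ds\le\frac{2Lt}{n^2}.
$$
By Pinsker's inequality, the two laws are within total variation $\varepsilon/3$.

**Comparing the rates in one cell.** Now condition on the clocks, so that only $x$ is random. If $x'$ agrees with $x$ on $X_s$, then $X$ runs identically on $x$ and $x'$ up to time $s$. The same holds for $Y$.

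Let $\mathcal H_s$ be the $\sigma$-field generated by $x^{X_s\cup Y_s}$. By the previous observation, its atom at $x$ consists of all sequences that agree with $x$ on $X_s\cup Y_s$. These $\sigma$-fields increase with $s$. Since the denoiser is exact, $f^i(\cdot\mid x^{X_s\cup Y_s})$ is the conditional law of $x^i$ given $\mathcal H_s$.

Fix a position $i$ and a stage with cell length $h$ and mesh points $s_0,\dots,s_n$. Write $\mathcal H_j$ for $\mathcal H_{s_j}$, and let $M_j$ be the conditional law of $x^i$ given $\mathcal H_j$. For $4\le j<n$, define
$$
\Gamma_j=\{\|d(s_{j-4})\|_\infty\le2h\},\qquad
Z_j=\frac{\mathbf 1_{\Gamma_j}}h\int_{s_j}^{s_{j+1}}\bigl(\lambda_i(X_s)-\lambda_i(Y_{s_j})\bigr)ds .
$$
Then $\Gamma_j\in\mathcal H_{j-4}$, the variable $Z_j$ is $\mathcal H_{j+1}$-measurable, and $|Z_j|\le2\beta$.

Let $S$ be either $Y_{s_j}$ or $X_s$ for some $s\in[s_j,s_{j+1}]$. Let $\mathcal G$ be generated by $\mathcal H_{j-4}$ and $x^S$, so that $\mathcal H_{j-4}\subseteq\mathcal G\subseteq\mathcal H_{j+1}$. An atom of $\mathcal G$ fixes exactly the tokens in $X_{s_{j-4}}\cup Y_{s_{j-4}}\cup S$. On $\Gamma_j$, this union equals $S$ by (E.1). Hence, on $\Gamma_j$,
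$$
f^i(\cdot\mid x^S)=\mathbb E[M_{j+1}\mid\mathcal G].
$$
By Jensen's inequality, on $\Gamma_j$ the conditional mean of $\lambda_i(S)$ given $\mathcal H_{j-4}$ lies between $\Psi(M_{j-4})$ and $\mathbb E[\Psi(M_{j+1})\mid\mathcal H_{j-4}]$. Also, the conditional variance of $f^i(\cdot\mid x^S)$ is at most that of $M_{j+1}$. Applying these facts to both choices of $S$ gives
$$
\bigl|\mathbb E[Z_j\mid\mathcal H_{j-4}]\bigr|\le\alpha_j,\qquad \mathbb E[Z_j^2\mid\mathcal H_{j-4}]\le36\beta^2\nu_j, \tag{E.2}
$$
where
$$
\alpha_j=\mathbb E[\Psi(M_{j+1})-\Psi(M_{j-4})\mid\mathcal H_{j-4}],\qquad
\nu_j=\mathbb E\bigl[\|M_{j+1}\|_2^2-\|M_{j-4}\|_2^2\mid\mathcal H_{j-4}\bigr].
$$

**Summing over cells.** Restrict $j$ to one residue class modulo 5. Then $\sum\alpha_j$ and $\sum\nu_j$ are the compensators of submartingales whose ranges have lengths at most $2\beta$ and 1.

A compensator $C$ of a submartingale with range of length $a$ satisfies $\mathbb EC^p\le p!\,a^p$ for every integer $p\ge1$. To see this, bound $C^p$ by $p!$ times the sum over nondecreasing $p$-tuples of indices. Then sum out the indices from last to first, using that every tail sum has conditional mean at most $a$. It follows that $\mathbb Ee^{C/(2a)}\le2$. So, except with probability $4e^{-\ell}$,
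$$
\sum\alpha_j\le4\beta\ell\qquad\text{and}\qquad\sum\nu_j\le2\ell .
$$

Freedman's (1975) inequality states that a martingale $(m_k)$ starting at 0, with increments bounded by $a$ and predictable variation $V$, satisfies
$$
\Pr\bigl(\max_k|m_k|\ge y,\ V\le V_0\bigr)\le2\exp\Bigl(-\frac{y^2}{2V_0+2ay/3}\Bigr).
$$
Apply it to the centered $Z_j$, with $a=4\beta$, $V_0=72\beta^2\ell$ and $y=14\beta\ell$. Together with (E.2), it shows that all partial sums in the residue class are at most $18\beta\ell$ in absolute value, except with probability $6e^{-\ell}$.

Take a union bound over the five classes, all positions and all stages. With probability at least $1-30LRe^{-\ell}=1-\varepsilon/3$,
$$
\max_k\Bigl|\sum_{4\le j\le k}Z_j\Bigr|\le90\beta\ell\qquad\text{for every position and every stage.} \tag{E.3}
$$

**The discrepancy halves at each stage.** Assume (E.3). We show by induction that $\|d(t_r)\|_\infty\le h_r$. This holds for $r=0$.

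Given the bound at $t_r$, we have $\hat d=d(t_r)$. Within stage $r$,
$$
d_i(s)=\Bigl(d_i(t_r)-\int_{t_r}^sv_i(\tau)\,d\tau\Bigr)+e_i(s),\qquad
e_i(s)=\int_{t_r}^s\bigl(\lambda_i(X_\tau)-\lambda_i(Y_{\lfloor\tau\rfloor})\bigr)d\tau .
$$
The first term is at most $h_r$ in absolute value and vanishes at $t_{r+1}$.

The event $\Gamma_4$ holds by the inductive hypothesis. Suppose that $\Gamma_4,\dots,\Gamma_j$ hold. The first four cells and one partial cell contribute at most $10\beta h_r$ to $|e_i|$. By (E.3), for all $s\le s_{j+1}$,
$$
|e_i(s)|\le(90\ell+10)\beta h_r\le h_r/2 .
$$
Thus $\|d(s)\|_\infty\le3h_r/2$ up to time $s_{j+1}$, and $\Gamma_{j+1}$ holds. Continuing to the end of the stage gives $\|d(t_{r+1})\|_\infty\le h_r/2=h_{r+1}$.

**Conclusion.** The rates of $X$ are at least 1, so under (E.3),
$$
X_{t_R-h_R}\subseteq Y_{t_R}\subseteq X_{t_R+h_R}\subseteq X_t .
$$
The interval $[t_R-h_R,t]$ has length at most $2t2^{-R}$, and the total rate of $X$ is at most $3L$. The probability that $X$ reveals a position in this interval is therefore at most $6Lt2^{-R}\le\varepsilon/3$.

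Hence $Y_{t_R}=X_t$ with probability at least $1-2\varepsilon/3$. Removing the correction costs at most another $\varepsilon/3$ in total variation. ∎
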